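# Entropy Barriers for Pair-Exchange Annealing in Unrestricted Crew Scheduling Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The unrestricted local crew scheduling problem asks for a pairing of $N$ periodic arrivals with $N$ departures that minimizes the waiting-time. It has a greedy solution and very many ground-states. We prove that random problems of this type are nevertheless hard for simulated annealing with uniformly proposed pair exchanges. The following bounds hold with probability tending to one, from a random start, for every temperature schedule, adaptive or not. Reaching a ground-state takes at least $e^{(1-o(1))\beta_0}$ steps, where $\beta_0$ is an explicit function of the order of the flights, and $\beta_0/\sqrt{\pi N}$ has a theta-function limit law with mean one. During $sN$ steps, with $s\to\infty$ and $\ln s=o(\sqrt N)$, the waiting-time stays above $(1-o(1))N/\ln s$, whereas the optimum is of order $\sqrt N$. Both bounds are attained at zero temperature. The proofs rest on an exact identity for a product of transfer matrices around the period.

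## 1 Introduction

In airline crew scheduling, a periodic timetable is to be covered by crews with as little waiting as possible. When the restrictions on crew tours are dropped, what remains at each airport is a local problem of pairing arrivals with departures. Lagerholm, Peterson and Söderberg analyzed random problems of this kind in ref. [1], in support of their Potts approach to the restricted problem [2].

One aim of ref. [1] was to estimate difficulty. With the period as unit, the waiting-time (the energy) is quantized in integer steps. It is about $N/2$ for a random pairing, and of order $\sqrt N$ for an optimal one. The degeneracies of all the levels are determined by an explicit product $a_m$, and the fraction of pairings that are optimal was proposed as a measure of difficulty. The typical ground-state degeneracy has since been determined for the closely related assignment problem on the line [3].

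These are static quantities. Here we ask how long a search actually takes. We consider algorithms that propose a uniformly random exchange of two crews at each step. Exchanges that alter the energy may be accepted by any rule. Those that preserve it must be accepted with a probability of at least $1/2$ that does not depend on the pair proposed. This class contains simulated annealing [4] with any adaptive schedule. For a large random problem and a random start, we prove the following.

- Every such algorithm needs at least $(a_1/a_0)^{1-o(1)}$ steps to reach a ground-state. The logarithm of this number is of order $\sqrt N$, and we find its limit law.
- In $sN$ steps, where $s\to\infty$ and $\ln s=o(\sqrt N)$, no such algorithm gets below the energy $(1-o(1))N/\ln s$. In polynomial time it therefore misses the optimum by a factor of order at least $\sqrt N/\ln N$.
- The zero-temperature dynamics attains both bounds.

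To our knowledge, running-time bounds of this kind are new for this problem. For maximum matching, Sasaki and Hajek [5] constructed graphs on which annealing takes exponential time, although near-optimal solutions are found quickly. Sasaki [6] showed that a steep density of states slows down the Metropolis algorithm. That is also the mechanism here, but his argument concerns a fixed temperature and a suitably chosen start. Lower bounds for adaptive schedules are known for specially constructed independent set problems [7], and bounds for a range of temperatures are known for random planted cliques [8]. The present bounds concern typical instances and all schedules, and have the exact leading constant.

In physics, relaxation like $1/\ln s$ caused by entropy barriers is known from the backgammon model [9, 10]. Such barriers have also been reported for another polynomially solvable problem, the longest increasing subsequence, where annealing appears to overcome them [11].

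Our method has three steps. First, we attach to each pairing a sum over closed paths around the period, which depends on an auxiliary parameter. Up to controlled terms, the energy-preserving exchanges act on this sum as a derivative in the parameter. This step is related to Hanlon's diagonalization of the transposition walk on a Ferrers board [12, 13], which describes exchanges among ground-states. Second, we integrate over the parameter to obtain a correction to the energy, and apply drift analysis in the manner of ref. [14]. Third, we pass to random problems.

Section 2 defines the problem and the algorithms. Section 3 derives the lower and upper bounds for a fixed problem. Section 4 treats random problems, and Section 5 gives a summary.

## 2 Crew Scheduling by Pair Exchanges

### 2.1 The Local Problem and Its Spectrum

We use the terminology of ref. [1]. A local problem consists of $N\ge2$ arrivals and $N$ departures, at distinct points of a circle of unit length. Their cyclic order is the **topology**. In a **random problem** the $2N$ points are independent and uniform.

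A **pairing** $\sigma$ is a bijection from arrivals to departures. Each pair is drawn as a **line**, the arc of length less than one running forward from the arrival to the departure. Lines are labelled by their arrivals. A line **passes** a departure if that departure lies in its interior. The energy $E$ is the total length of the lines.

The number of lines covering a point rises by one at each arrival and falls by one at each departure. The problem thus fixes this function up to an additive integer, and its integral is $E$. Its minimum can be made zero, by cutting the circle at a minimum and giving each departure in turn any waiting arrival. Hence, if $E_0$ is the ground-state energy, the **excitation** $D=E-E_0$ is the smallest number of lines covering a point. It is an integer with $0\le D<N$.

Number the departures cyclically by $d=1,\dots,N$. Let $k_d\ge1$ be the number of lines present just before $d$ in a ground-state, and put $h=\max_d k_d$. Then $E_0\le h$. In a general pairing, the number of lines present just before $d$ is

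$$K_d=k_d+D .$$

One of these ends at $d$, and the other $K_d-1$ pass it.

Let $P_k$ be the number of departures with $k_d=k$. The naive degeneracy of level $m$ is defined in ref. [1] as $a_m=\prod_k(k+m)^{P_k}$. Our results are expressed through

$$\beta_m=\ln\frac{a_{m+1}}{a_m}=\sum_d\ln\Big(1+\frac1{k_d+m}\Big),\qquad \frac N{m+h+1}\le\beta_m\le\frac N{m+1}. \tag{1}$$

This is a decreasing function of $m$. If $g_0$ and $g_1$ count the ground-states and the first excited states, the formulas of ref. [1] give $e^{\beta_0}=g_1/g_0+N+1$.

### 2.2 Exchange Algorithms

An **exchange** swaps the departures of two lines $i$ and $j$. Let $x$ be the forward distance from the end of $i$ to the end of $j$. The two lengths increase by $x$ and $1-x$, modulo one. A length is reduced modulo one exactly when that line passes the end of the other. There are therefore three cases.

- **Uphill:** neither line passes the end of the other, and $D$ rises by one.
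- **Neutral:** exactly one does, and $D$ is unchanged.
- **Downhill:** both do, and $D$ falls by one.

A downhill exchange thus requires two lines that together cover the period. We write $G(\sigma)$ for the number of downhill pairs.

An **exchange algorithm** proposes at each step one of the $\binom N2$ pairs, uniformly and independently of the past. A neutral proposal is accepted with a probability $p\in[\frac12,1]$, which may depend on the past but not on the pair proposed. Uphill and downhill proposals are accepted by an arbitrary rule. This rule may use the problem, the entire history, the proposal itself, and further random numbers.

Metropolis dynamics ($p=1$) and heat-bath dynamics ($p=\frac12$) are of this type, however the temperature is chosen. So are threshold accepting and multicanonical sampling with Metropolis acceptance. The **quench** accepts all neutral and downhill proposals, and no uphill ones.

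We denote by $\tau_m$ the number of steps until $D\le m$ for the first time.

## 3 Relaxation for Fixed Topology

### 3.1 Transfer Matrices

Fix a pairing with $D\ge1$, so that all $K_d\ge2$. For a parameter $t\ge0$, define

$$\alpha=e^{-t},\qquad \varphi_d(t)=\int_0^te^{-K_dx}\,dx,\qquad \psi_d(t)=\int_0^te^{x-t}\varphi_d(x)\,dx. \tag{2}$$

It is immediate that

$$\psi_d\le\varphi_d\le\min(t,1/K_d),\qquad \psi_d\le t^2/2,\qquad 1-K_d\varphi_d=e^{-K_dt}. \tag{3}$$

The function $f=\alpha+(K_d-1)\psi_d+\varphi_d$ obeys $\dot f=1-f$ and $f(0)=1$, where the dot denotes $\partial/\partial t$. Hence

$$\alpha+(K_d-1)\psi_d+\varphi_d=1, \tag{4}$$

and we obtain

$$\dot\alpha=-\alpha,\qquad \dot\psi_d=\varphi_d-\psi_d,\qquad \dot\varphi_d=\alpha+(K_d-1)(\psi_d-\varphi_d). \tag{5}$$

Let $r_d(i)$ equal $\varphi_d$ if line $i$ ends at $d$, $\psi_d$ if it passes $d$, and zero otherwise. By eqs. (3) and (4),

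$$\sum_ir_d(i)=1-\alpha\le t,\qquad \sum_dr_d(i)\le t(1+Nt). \tag{6}$$

Define an $N\times N$ matrix, indexed by the lines, as

$$T_d(i,j)=\begin{cases}\alpha\,\delta_{ij}+r_d(i)&\text{if $j$ passes $d$,}\\ 0&\text{otherwise.}\end{cases} \tag{7}$$

Its non-zero columns sum to one. The row of a line passing $d$ sums to $1-\varphi_d$. The row of the line ending at $d$ sums to $1-\varphi_d-e^{-K_dt}$. The other rows vanish. Multiplying once around the period, we put

$$M^{(d)}=T_dT_{d+1}\cdots T_{d-1},\qquad Z_t(\sigma)=\operatorname{tr}M^{(d)} .$$

The trace does not depend on $d$. For $D=0$ we set $Z_t=0$.

Expanding the trace gives a sum over closed **itineraries** of a passenger who travels once around the period along the lines. At each departure $d$, a passenger on line $i$ has two options. She may **stay** on $i$ with weight $\alpha$, provided that $i$ passes $d$. Or she may **change** to any line that passes $d$, possibly $i$ itself, with weight $r_d(i)$.

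We write $w$ for the product of the weights of an itinerary, and $n$ for its number of changes. Thus $Z_t=\sum w$. The changes divide an itinerary into $n$ **rides**. No line passes every departure, so $n\ge2$, and in particular $Z_0=0$.

The sum $Z_t$ links the dynamics to the spectrum. For small $t$ it detects downhill pairs, since each of them carries an itinerary with two changes. As $t\to\infty$ it tends to $\prod_d(1-1/K_d)=a_{D-1}/a_D$.

### 3.2 The Exchange Identity

Let $X_{ij}$ be the permutation matrix that swaps $i$ and $j$. If $i$ is the line ending at $d$, then eq. (5) says, row by row, that

$$\dot T_d=\sum_{j\text{ passes }d}(X_{ij}-1)\,T_d. \tag{8}$$

(The sum of transpositions appearing here is a Jucys–Murphy element.) Consequently,

$$\dot Z_t=\sum_d\ \sum_{j\text{ passes }d}\Big[\operatorname{tr}\big(X_{ij}M^{(d)}\big)-Z_t\Big]. \tag{9}$$

Every neutral pair occurs once in this sum, every downhill pair twice, and no uphill pair occurs.

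Consider a neutral term, and write $X=X_{ij}$. Let $j$ end at $d'$, and let $\sigma'$ be the pairing after the exchange. Since $i$ does not pass $d'$, it is absent from the arc $(d,d']$. The exchange simply hands this arc over from $j$ to $i$. So it replaces $T_x$ by $XT_xX$ for $x=d,\dots,d'$, and leaves the other matrices unchanged. Columns $i$ and $j$ of $T_{d'}$ both vanish, whence $T_{d'}X=T_{d'}$. This gives

$$Z_t(\sigma')=\operatorname{tr}\big(XT_d\cdots T_{d'}X\,T_{d'+1}\cdots T_{d-1}\big)=\operatorname{tr}\big(XM^{(d)}\big). \tag{10}$$

Let $\Delta$ denote the change of a quantity under an exchange. Eqs. (9) and (10) yield the **exchange identity**

$$\dot Z_t=\sum_{\rm neutral}\Delta Z_t+\sum_{\rm downhill}B_{ij}. \tag{11}$$

Here

$$B_{ij}=\sum_d\Big(M^{(d)}_{ij}+M^{(d)}_{ji}-M^{(d)}_{ii}-M^{(d)}_{jj}\Big),$$

with $d$ running over the two departures at which $i$ and $j$ end. The identity holds for each individual pairing with $D\ge1$, with no assumption of equilibrium.

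### 3.3 Bounds on the Itinerary Sums

Put $K=\max_dK_d$ and $\rho=\prod_d(1-\varphi_d)$. Single out one departure, and number it $0$ (equivalently $N$). Let $v_0$ be the indicator row vector of the lines passing it, and let $v_x=v_{x-1}T_x$. All entries of $v_x$ are at most one, because of the column sums.

Let $S_x$ be the sum of the entries of $v_x$, and let $y_x$ be the entry of $v_{x-1}$ on the line ending at $x$. The row sums give $S_x=(1-\varphi_x)S_{x-1}-e^{-K_xt}y_x$. With $\rho_x=\prod_{l=1}^x(1-\varphi_l)$, this telescopes to

$$\frac{S_x}{\rho_x}+\sum_{l=1}^x e^{-K_lt}\,\frac{y_l}{\rho_l}=S_0=K_0-1. \tag{12}$$

The weight for reaching $x$ and changing there to a prescribed passing line is $q_x=\sum_iv_{x-1}(i)\,r_x(i)$. It obeys

$$q_x\le t,\qquad \psi_xS_{x-1}\le q_x\le\psi_xS_{x-1}+\varphi_xy_x. \tag{13}$$

**The number of changes.** The itineraries with a change at departure $0$ have total weight $q_N$. Summing over the choice of that departure gives $\sum wn\le Nt$. If each of the other changes is given an extra factor 2, the column sums become at most $1+t$, and the same argument gives $\sum wn\,2^{n-1}\le Nte^{Nt}$. Therefore, for any $n_0$,

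$$Z_t\le Nt,\qquad \sum wn\le n_0Z_t+2^{1-n_0}Nte^{Nt}. \tag{14}$$

In the other direction, we have $y_l\le1$ and $K_0-1\ge D$. Eq. (12) then gives

$$S_{N-1}\ge(K_0-1)\rho-Ne^{-Dt}\ge(K_0-1)\Big(\rho-\frac NDe^{-Dt}\Big).$$

Use $q_N\ge\psi_0S_{N-1}$ and eq. (4), and sum over the choice of departure $0$. The result is

$$\sum wn\ \ge\ \Big(\rho-\frac NDe^{-Dt}\Big)\sum_d(1-\alpha-\varphi_d). \tag{15}$$

**The use of a single line.** A passenger who starts on line $i$ must change within one period. If her first change is at $d'$, it produces at most $r_{d'}(i)$ times an indicator vector. Later matrices do not increase the largest entry. By eq. (6),

$$M^{(d)}_{ij}\le t(1+Nt). \tag{16}$$

Let $W_j$ be the sum over itineraries of $w$ times the number of rides on line $j$. Then $M^{(d)}_{jj}\le W_j$ and $\sum_jW_j=\sum wn$. The rides on $j$ that end at departure $0$ contribute at most

$$r_0(j)\sum_{x=1}^{N-1}q_x\,\alpha^{N-1-x}$$

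to $W_j$, where $x$ is the departure at which the ride begins.

The sum over $x$ is at most $Nt$. For a second estimate, note that $\alpha\le1-\varphi_l$ and $\varphi_l\le\frac12$ for all $l$, so that $\alpha^{N-1-x}\le2\rho/\rho_x$. Eq. (12) gives $S_{x-1}/\rho_x\le2K$ and $\sum_xy_x/\rho_x\le Ke^{Kt}$. By eqs. (3) and (13), the sum over $x$ is therefore also at most $2\rho\,(NKt^2+Kte^{Kt})$. Summing over the end of the ride with eq. (6), we obtain

$$W_j\le Nt^2(1+Nt), \tag{17}$$

$$W_j\le L_t\equiv2\rho Ke^{Kt}\,t^2(1+Nt)^2,\qquad Z_t\le KL_t. \tag{18}$$

The last inequality holds because $M^{(d)}$ has fewer than $K$ non-zero columns.

**The effect of a single exchange.** Let $\sigma'$ arise from $\sigma$ by exchanging $i$ and $j$, and let primes refer to $\sigma'$, with $D'\ge1$. The itineraries of $\sigma'$ that use $i$ or $j$ have total weight at most $W'_i+W'_j$. Every other itinerary of $\sigma'$ is also an itinerary of $\sigma$.

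By eq. (2), lowering $K_d$ by one multiplies $\varphi_d$ and $\psi_d$ by factors between $1$ and $e^t$. For a common itinerary we thus have $w'\le w$ if $D'\ge D$. If $D'=D-1$, we have $w'-w\le(1-e^{-nt})w'\le ntw'$. Hence

$$Z_t(\sigma')-Z_t(\sigma)\le W_i'+W_j'+\begin{cases}0,&D'\ge D,\\ t\sum_lW'_l,&D'=D-1.\end{cases} \tag{19}$$

This includes the case $D=0$, $D'=1$. There, some departure is passed by no line of $\sigma$, so every itinerary of $\sigma'$ uses $i$ or $j$.

### 3.4 The Lower Bound

Fix $\varepsilon\in(0,1)$ and $A\ge1$. Consider a problem and an integer $m$ with

$$h\le Am,\qquad N\le Am^2. \tag{20}$$

Write $b=N/m$, $\beta=\beta_m$ and $\eta=\varepsilon/8$. In this subsection, $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and $A$, and $b$ is assumed large in terms of $\varepsilon$ and $A$. Then $m\ge b/A$ is also large. By eq. (1), $b/(A+2)\le\beta\le b$.

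**The corrected energy.** We work with the pairings in the window

$$m\le D\le m',\qquad m'=m+\lceil\eta m\rceil .$$

For these, $m\le K_d\le(1+2\eta)(k_d+m)$ and $K\le(A+2)m$. Put $t_*=m^{-1}\ln(1/\eta)$, so that $Kt_*\le C$ and $1\le Nt_*\le Cb$.

For $t\le t_*$ we have $\varphi_d\ge te^{-Kt_*}\ge ct$. At $t=t_*$ we have

$$\varphi_d\ge\frac{1-\eta}{K_d}\ge\frac{1-3\eta}{k_d+m}.$$

Since $\rho\le\exp(-\sum_d\varphi_d)$, we can fix $\theta>0$, depending only on $\varepsilon$ and $A$, such that

$$\rho(t)\le e^{-2\theta Nt}\ \ (t\le t_*),\qquad \rho(t_*)\le e^{-(1-3\eta)\beta},\qquad \theta Nt_*\le\eta\beta. \tag{21}$$

The correction to the energy will be a multiple of

$$U(\sigma)=N^2\int_0^{t_*}e^{\theta Nt}Z_t(\sigma)\,dt .$$

We need four properties of $U$.

*(i) Size.* By eqs. (18) and (21),

$$N^2\int_0^{t_*}e^{\theta Nt}(1+Nt)L_t\,dt\le\frac{CK}N\int_0^\infty e^{-\theta x}x^2(1+x)^3dx\le\frac Cb. \tag{22}$$

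The right side of eq. (19) is at most $(2+Nt)L_t'$. Apply this to an exchange and to its reverse, and use also $Z_t\le KL_t$. For all pairings and exchanges within the window, we get

$$0\le U\le Cm/b,\qquad|\Delta U|\le C/b. \tag{23}$$

*(ii) Downhill pairs.* Each downhill pair carries the itinerary that rides each of the two lines to its end and then changes to the other. For $t\le1/N$ we have $\varphi_d\ge t/e$, since $K_d\le N$. So this itinerary has weight at least $t^2e^{-3}$. Integration over $[0,1/N]$ gives

$$G\le 3e^3NU. \tag{24}$$

*(iii) Neutral drift.* Multiply eq. (11) by $N^2e^{\theta Nt}$ and integrate by parts, using $Z_0=0$. Since $B_{ij}\ge-4L_t$, eq. (22) gives

$$\sum_{\rm neutral}\Delta U\le N^2e^{\theta Nt_*}Z_{t_*}-\theta NU+CG/b .$$

By eqs. (18) and (21), $Z_{t_*}\le Cb^2e^{-(1-3\eta)\beta}$. The last term is controlled by eq. (24). For large $b$ we conclude that

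$$\sum_{\rm neutral}\Delta U\le-\tfrac34\theta NU+N^2e^{-(1-5\eta)\beta}. \tag{25}$$

*(iv) Neutral fluctuations.* Consider the neutral exchange in eq. (10). In the matrix $(X_{ij}-1)T_d$, only rows $i$ and $j$ are non-zero. Since $\varphi_d\ge\psi_d$, only the diagonal entry of row $j$ can be negative, and it is at least $-\alpha$. Row $i$ is bounded below by minus row $i$ of $T_d$.

Thus $-\Delta Z_t$ is at most the weight of the itineraries that stay on $j$ at $d$, plus the weight of those that change at $d$. Write $x_-=\max(-x,0)$, and sum over $j$ and $d$. For $t\le t_*$ this gives

$$\sum_{\rm neutral}(\Delta Z_t)_-\le NZ_t+K\sum wn\le CNZ_t+Ke^{-3b}.$$

The second step is eq. (14), with $n_0$ a large constant times $b$. Integrating, we find

$$\sum_{\rm neutral}(\Delta U)_-\le CNU+N^2e^{-\beta}. \tag{26}$$

**One step of the algorithm.** Define

$$V=e^{\lambda U-\kappa D},\qquad \kappa=\frac{2(A+4)}\eta,\qquad\lambda=\frac{12e^{\kappa+4}}\theta .$$

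Suppose that $m<D<m'$, so that every exchange stays within the window. By eq. (23), $|\lambda\Delta U|\le\ell$, where $\ell=C\lambda/b$ is as small as we please for large $b$.

For $|x|\le\ell\le1$ one has $e^x-1\le x+\ell|x|=(1+\ell)x+2\ell x_-$. For large $b$, eqs. (25) and (26) therefore give

$$\sum_{\rm neutral}\frac{\Delta V}V\le-\tfrac12\lambda\theta NU+4\lambda N^2e^{-(1-5\eta)\beta}. \tag{27}$$

An uphill exchange lowers $V$, since $\kappa>1$. A downhill exchange multiplies $V$ by at most $e^{\kappa+1}$. By eq. (24), the downhill exchanges together add at most $e^{\kappa+1}G\le\frac14\lambda\theta NU$ to the sum of $\Delta V/V$.

All neutral exchanges are accepted with the same probability $p\ge\frac12$. Hence the negative term in eq. (27) cancels the downhill contribution. Whatever the acceptance rule, we have

$$\langle V_{\rm next}\mid\text{past}\rangle\le(1+\xi)\,V,\qquad \xi=16\lambda e^{-(1-5\eta)\beta}. \tag{28}$$

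**Crossing the window.** Let $R=Ne^{(1-\varepsilon)\beta}$. For large $b$,

$$\xi R=16\lambda\, mb\,e^{-3\eta\beta}\le m,\qquad \lambda U\le m,\qquad R\le Am^2e^{Am}\le e^{(A+1)m}.$$

Suppose that the algorithm starts with $D\ge(1+\varepsilon)m\ge m'$, and that $\tau_m\le R$. The excitation changes by at most one per step. So there is a step $r\le R$ at which $D=m'-1$, and from which $D$ reaches $m$ within $R$ steps without visiting $m'$.

Fix $r$, and condition on a history with $D=m'-1$ at that step. Stop when $D$ equals $m$ or $m'$, or after $\lfloor R\rfloor$ further steps. By eq. (28), the average of $V$ at the stop is at most $e^{2m-\kappa(m'-1)}$. If the stop occurs at $D=m$, then $V\ge e^{-\kappa m}$. Since $m'-1-m\ge\eta m/2$, the probability of this is at most

$$e^{2m-\kappa\eta m/2}=e^{-(A+2)m}.$$

Summing over the at most $R$ values of $r$ proves our main result.

> **Theorem 1.** For every $\varepsilon\in(0,1)$ and $A\ge1$ there is a number $b_0$ with the following property. Take any local problem and any integer $m\ge1$ with $h\le Am$, $N\le Am^2$ and $N/m\ge b_0$. Then every exchange algorithm, started from any pairing with $D\ge(1+\varepsilon)m$, satisfies
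> $$\mathrm{Prob}\Big(\tau_m\le N\,(a_{m+1}/a_m)^{1-\varepsilon}\Big)\le e^{-m}.$$

### 3.5 The Upper Bound for the Quench

The exchange identity also gives a matching upper bound. Take any problem, and any integer $m$ with $0\le m<N$. In this subsection we put

$$\mu=m+1,\qquad b=N/\mu\ge1,\qquad t_*=4b/\mu,$$

so that $Nt_*=4b^2$.

We first bound $Z_{t_*}$ from below, for a pairing with $D\ge\mu$. By eqs. (1) and (3),

$$\rho\ge\prod_d(1-1/K_d)=e^{-\beta_{D-1}}\ge e^{-\beta_m}\ge e^{-b}.$$

At $t=t_*$ we also have

$$\frac NDe^{-Dt_*}\le be^{-4b}\le\tfrac12e^{-b},\qquad 1-\alpha-\varphi_d\ge\frac4{\mu+4}-\frac1{\mu+1}\ge\frac3{10\mu}.$$

Eq. (15) now gives $\sum wn\ge0.15\,e^{-\beta_m}$. In eq. (14), take $n_0=20b^2$. The last term there is at most $8b^2e^{-9b^2}\le0.05\,e^{-b}$. Hence

$$Z_{t_*}\ge\zeta\equiv\frac{e^{-\beta_m}}{200\,b^2}. \tag{29}$$

Let $u=\int_0^{t_*}Z_t\,dt$. By eq. (14), $0\le u\le Nt_*^2$. Integrating eq. (11), and bounding $B_{ij}$ from above by eq. (16), we get

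$$\sum_{\rm neutral}\Delta u\ge\zeta-2t_*^2(1+Nt_*)\,G .$$

For a downhill exchange, apply eq. (19) to the reverse exchange and use eq. (17). This gives $\Delta u\ge-Nt_*^3(1+Nt_*)$.

Now define

$$F=\Lambda D-u,\qquad\Lambda=2t_*^2(1+Nt_*)^2 .$$

The last two inequalities show that the sum of $\Delta F$ over all neutral and downhill exchanges is at most $-\zeta$. As long as $D>m$, each step of the quench therefore lowers $F$ by at least $2\zeta/N^2$ on average. The values of $F$ lie in an interval of length at most $2\Lambda N$. By optional stopping, $\langle\tau_m\rangle\le N^3\Lambda/\zeta$. Since $N^2\Lambda\le800\,b^8$, we have proved the following.

> **Theorem 2.** For every local problem, every integer $m$ with $0\le m<N$, and every initial pairing, the quench satisfies
> $$\langle\tau_m\rangle\le160000\;N\Big(\frac N{m+1}\Big)^{10}\,\frac{a_{m+1}}{a_m}.$$

### 3.6 The Role of Ties

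The assumption on neutral exchanges cannot be dropped from Theorem 1. The two lines of a neutral pair are either nested or crossing, and the exchange turns one case into the other. Modify the quench so that it accepts a neutral exchange only when the result is nested.

If this rule can accept no exchange, then any two lines are disjoint or nested. The outermost lines then leave a point uncovered, so $D=0$.

To count accepted exchanges, move the $2N$ events to unit spacing on a circle of length $2N$. This does not affect the dynamics. The sum of the squared line lengths lies in $[0,4N^3]$. Each accepted neutral exchange raises it by at least 2. Each downhill exchange lowers it by at most $8N^2$, and there are fewer than $N$ of these. So $O(N^3)$ exchanges are accepted in all.

While $D>0$, each step is accepted with probability at least $2/N^2$. The modified rule thus reaches a ground-state in $O(N^5)$ steps on average, for every problem and every start.

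## 4 Statistics over the Topology

### 4.1 Distribution of $\beta_0$

In a random problem, all $\binom{2N}N$ orderings of arrivals and departures are equally likely. Counting $+1$ for an arrival and $-1$ for a departure gives a random walk bridge of $2N$ steps. The number of lines present in a ground-state is this bridge minus its minimum.

We use the following known facts, reviewed in ref. [15]. Here $\mathbf e(z)$, $0\le z\le1$, is the standard Brownian excursion.

- The random walk bridge, divided by $\sqrt{2N}$ and run in unit time, converges in distribution in $C[0,1]$ to the Brownian bridge.
- The Brownian bridge minus its minimum, rotated to start at that minimum, is distributed as $\mathbf e$ [16].
- The integral $\int_0^1dz/\mathbf e(z)$ is distributed as $2\max\mathbf e$ [17].
- The variable $Y=\sqrt{2/\pi}\,\max\mathbf e$ is positive, has mean one, and obeys

$$\mathrm{Prob}(Y\le y)=\sum_{l=-\infty}^\infty(1-2\pi l^2y^2)\,e^{-\pi l^2y^2},\qquad y>0. \tag{30}$$

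The first fact shows that $h/\sqrt N$ is bounded in probability.

Fix $x>0$, and let $m=\lceil x\sqrt N\rceil$. The walk crosses each level upward as often as downward. So the sum over departures in eq. (1) is half the corresponding sum over all $2N$ steps. By the first two facts,

$$\frac{\beta_m}{\sqrt N}\ \longrightarrow\ J_x=\int_0^1\frac{dz}{x+\sqrt2\,\mathbf e(z)}\qquad\text{in distribution.} \tag{31}$$

To reach $x=0$ we use the exact average of $P_k$, computed in ref. [1]:

$$\langle P_k\rangle=2k\binom{2N}{N-k}\Big/\binom{2N}N=2k\prod_{l=1}^k\Big(1-\frac{2l-1}{N+l}\Big)\le2k\,e^{-k^2/2N},\qquad 1\le k\le N .$$

Since $0\le\beta_0-\beta_m\le\sum_kP_k\big(\frac1k-\frac1{k+m}\big)$, it follows that

$$\limsup_{N\to\infty}\frac{\langle\beta_0-\beta_m\rangle}{\sqrt N}\le2\int_0^\infty\frac x{x+y}\,e^{-y^2/2}\,dy. \tag{32}$$

As $x\to0$, the right side tends to zero, while $J_x$ increases to $J_0$. Hence eq. (31) holds also for $x=0$ and $m=0$. By the third fact,

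$$\frac{\beta_0}{\sqrt{\pi N}}\ \longrightarrow\ Y\qquad\text{in distribution.} \tag{33}$$

### 4.2 The Time to Reach a Ground-State

From now on, probabilities refer to both the problem and the algorithm. The initial pairing may depend on the problem. A uniformly random pairing has $D=(\frac12+o(1))N$ with probability tending to one [1], so it meets the conditions on the start in both theorems below.

Suppose that initially $D\ge c\sqrt N$ with probability tending to one, for some fixed $c>0$. Fix $\varepsilon,\delta\in(0,1)$. By eqs. (32) and (33) and Markov's inequality, we can choose $x\in(0,c/3)$ so that $m=\lceil x\sqrt N\rceil$ satisfies $\beta_m\ge(1-\varepsilon/2)\beta_0$ with probability at least $1-\delta$, for large $N$. Next, choose $A\ge\max(1,x^{-2})$ so that $h\le Am$ with probability at least $1-\delta$.

Apply Theorem 1, with $\varepsilon/2$ in place of $\varepsilon$. It gives $\tau_0\ge\tau_m\ge e^{(1-\varepsilon)\beta_0}$ with probability at least $1-2\delta-o(1)$, and $\delta$ is arbitrary.

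For the quench, Theorem 2 and Markov's inequality give $\tau_0\le N^{12}e^{\beta_0}$ with probability tending to one. Together with eq. (33), this proves the following.

> **Theorem 3.** Consider a random problem with $N\to\infty$. Suppose that the initial pairing has $D\ge c\sqrt N$ with probability tending to one, for a fixed $c>0$. Then every exchange algorithm satisfies
> $$\mathrm{Prob}\big(\ln\tau_0\ge(1-\varepsilon)\beta_0\big)\to1\qquad\text{for each }\varepsilon>0 .$$
> For the quench, $\ln\tau_0/\beta_0\to1$ in probability, and $\ln\tau_0/\sqrt{\pi N}$ converges in distribution to the law in eq. (30).

Thus even the logarithm of the running time fluctuates from problem to problem at leading order.

### 4.3 The Energy after a Given Time

Let $s\to\infty$ with $\ln s=o(\sqrt N)$, and let $E_{\min}$ be the lowest energy visited during the first $sN$ steps. Suppose that initially $D\ge N/\ln s$ with probability tending to one. Fix $\varepsilon\in(0,1)$.

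First take $m=\lceil(1-\varepsilon)N/\ln s\rceil$. Then $N/m\to\infty$, $m/\sqrt N\to\infty$, and $h/m\to0$ in probability. By eq. (1), $\beta_m/\ln s\to1/(1-\varepsilon)$ in probability. Apply Theorem 1 with $A=1$, and with $\varepsilon/2$ in place of $\varepsilon$. With probability tending to one it gives $\tau_m>sN$, and hence $E_{\min}>m$.

Next take $m=\lfloor(1+\varepsilon)N/\ln s\rfloor$. By Theorem 2 and eq. (1), the quench has

$$\langle\tau_m\rangle\le160000\,N(\ln s)^{10}\,s^{1/(1+\varepsilon)}=o(sN).$$

With probability tending to one, it therefore reaches an energy of at most $m+h$. Since $h/m\to0$ in probability, we obtain the following.

> **Theorem 4.** Consider a random problem with $N\to\infty$, and let $s\to\infty$ with $\ln s=o(\sqrt N)$. Suppose that the initial pairing has $D\ge N/\ln s$ with probability tending to one. Then every exchange algorithm, run for $sN$ steps, satisfies
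> $$\mathrm{Prob}\Big(E_{\min}\ge(1-\varepsilon)\frac N{\ln s}\Big)\to1\qquad\text{for each }\varepsilon>0 .$$
> For the quench, $E_{\min}\ln s/N\to1$ in probability.

For example, with a random start and $N^\nu$ steps, where $\nu>1$ is fixed, the best energy attainable by an exchange algorithm is asymptotically $N/((\nu-1)\ln N)$.

## 5 Conclusions

We have determined the difficulty of the random unrestricted crew scheduling problem for algorithms that use uniform pair exchanges and treat ties without bias. It is governed by the ratios $a_{m+1}/a_m$ of the naive degeneracies of ref. [1].

From a random start, the logarithm of the time needed to reach a ground-state is $\sum_kP_k\ln(1+1/k)$ to leading order. On shorter time scales, the best attainable energy after $sN$ steps decays like $N/\ln s$. The quench realizes both laws, so no choice of temperatures improves them at leading order.

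The barriers are entropic, since the quench always reaches a ground-state without raising the energy. They disappear when ties are broken in favour of nested lines.

The bounds do not cover larger moves, non-uniform proposals, problems with global restrictions, or the mean field method of ref. [2].

## References

[1] M. Lagerholm, C. Peterson and B. Söderberg, "Statistical Properties of Unrestricted Crew Scheduling Problems", LU TP 97-11, arXiv:cond-mat/9706142 (1997).

[2] M. Lagerholm, C. Peterson and B. Söderberg, "Airline Crew Scheduling Using Potts Mean Field Techniques", LU TP 97-10, arXiv:cond-mat/9706141 (1997).

[3] S. Caracciolo, V. Erba and A. Sportiello, "The Number of Optimal Matchings in the Euclidean Assignment Problem on the Line", arXiv:2101.04926 (2021).

[4] S. Kirkpatrick, C. D. Gelatt and M. P. Vecchi, "Optimization by Simulated Annealing", *Science* **220**, 671 (1983).

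[5] G. H. Sasaki and B. Hajek, "The Time Complexity of Maximum Matching by Simulated Annealing", *J. ACM* **35**, 387 (1988).

[6] G. H. Sasaki, "The Effect of the Density of States on the Metropolis Algorithm", *Inform. Process. Lett.* **37**, 159 (1991).

[7] Z. Chen, D. Mikulincer, D. Reichman and A. S. Wein, "Time Lower Bounds for the Metropolis Process and Simulated Annealing", arXiv:2312.13554 (2023).

[8] Z. Chen, E. Mossel and I. Zadik, "Almost-Linear Planted Cliques Elude the Metropolis Process", arXiv:2204.01911 (2022).

[9] F. Ritort, "Glassiness in a Model without Energy Barriers", *Phys. Rev. Lett.* **75**, 1190 (1995).

[10] C. Godrèche, J.-P. Bouchaud and M. Mézard, "Entropy Barriers and Slow Relaxation in Some Random Walk Models", *J. Phys. A* **28**, L603 (1995).

[11] S. Franz and R. Mulet, "The Longest Increasing Subsequence Problem Revisited", arXiv:2606.01501 (2026).

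[12] P. Hanlon, "A Random Walk on the Rook Placements on a Ferrers Board", *Electron. J. Combin.* **3**(2), R26 (1996).

[13] O. Blumberg, "Cutoff for the Transposition Walk on Permutations with One-Sided Restrictions", arXiv:1202.4797 (2012).

[14] B. Hajek, "Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications", *Adv. Appl. Probab.* **14**, 502 (1982).

[15] P. Biane, J. Pitman and M. Yor, "Probability Laws Related to the Jacobi Theta and Riemann Zeta Functions, and Brownian Excursions", *Bull. Amer. Math. Soc.* **38**, 435 (2001).

[16] W. Vervaat, "A Relation between Brownian Bridge and Brownian Excursion", *Ann. Probab.* **7**, 143 (1979).

[17] P. Biane and M. Yor, "Valeurs principales associées aux temps locaux browniens", *Bull. Sci. Math.* **111**, 23 (1987).
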